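# The price of monotonicity in best-effort networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min bandwidth sharing policy was introduced as a conservative substitute for max-min fairness. Mean field computations suggest that it yields link occupancies of order $(1-\rho)^{-2}\log L$, where $\rho$ is the load and $L$ the route length. The policy is monotone: additional transfers on one route never speed up another route. We ask whether any other monotone policy does better, assuming unit capacities, exponential document sizes with a common mean, and $\rho\ge 1/2$. On the star-shaped network with two branches, the best monotone policy for an interval of traffic mixes of length $\Delta$ has a worst-case mean occupancy of exact order $(1-\rho)^{-1}+\Delta(1-\rho)^{-2}$. On every star with at least two branches, the min policy is within an absolute constant of the best monotone policy, in the worst case over traffic matrices of load at most $\rho$. On grid networks in heavy traffic, the factor $\log L$ is also unavoidable for monotone policies that treat all links alike. A matching upper bound holds for the min policy on any topology.

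**Keywords:** best-effort service, min policy, monotone policy, stochastic comparison, heavy traffic, star-shaped network.

## I. Introduction

Suppose that documents arrive at random in a network, and that each is transferred at a rate determined by the numbers of transfers in progress. An isolated link of load $\rho$ then holds $\rho/(1-\rho)$ transfers on average. When routes have several bottlenecks, the stationary law under max-min fairness is generally unknown, and it is natural to compare the network with a simpler and slower one.

Fayolle, de La Fortelle, Lasgouttes, Massoulié and Roberts [1] proposed the min policy for this purpose. Each link offers equal shares to its transfers, and each transfer takes the smallest offer along its route. They showed by coupling that this policy is conservative, and proved that it has the full stability region. For large star-shaped networks they derived heuristic fixed point equations whose solution, analyzed by Fayolle and Lasgouttes [2], has a mean of order $(1-\rho)^{-2}$. Their numerical results suggest a further factor $\log L$ for routes of length $L$. Large deviations for the policy were obtained by Delcoigne and de La Fortelle [3].

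The exponent 2 is not imposed by the topology. The store-and-forward allocation, which needs no knowledge of the arrival rates, keeps at most $L\rho/(1-\rho)$ transfers per link on average; see Shah, Walton and Zhong [4] and the references therein. One may therefore wonder whether the min policy was simply a crude choice. Could a better conservative approximation, justified by the same coupling, have the exponent 1?

We show that on star-shaped networks it cannot, unless it is tuned to the traffic. The question reduces to one about *monotone* policies, under which the bandwidth of a route is a nonincreasing function of the numbers of transfers on the other routes. Stochastic bounds and stability conditions for such systems are given by Bonald and Proutière [5], Hansen, Reynolds and Zachary [6], and Borst, Jonckheere and Leskelä [7]. Castiel et al. [8] show that idle capacity can change the heavy traffic scaling of a specific random access algorithm. Shah, Tse and Tsitsiklis [9] obtain obstructions to low delay of a different kind, which concern network size and computational complexity. We know of no earlier lower bound of order $(1-\rho)^{-2}$ for the whole monotone class.

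The mechanism is as follows, with $\epsilon=1-\rho$. When routes cross, a monotone policy cannot shift bandwidth between them without leaving some capacity idle. To keep this loss of order $\epsilon$, it must hold its allocation within $O(\epsilon)$ of the arrival rates while the queues fluctuate by about $1/\epsilon$. An interval of traffic mixes of length $\Delta$ thus calls for $\Delta/\epsilon$ disjoint regions of width $1/\epsilon$. These fit side by side only when the total queue is of order $\Delta/\epsilon^2$.

Section II describes the model, which has unit capacities and exponential sizes of unit mean. Section III bounds the mean occupancy under the min policy by $(8\log L+11)/\epsilon^2$ in any network. Section IV establishes the exact trade-off for the star with two branches, and deduces worst-case order optimality of the min policy for larger stars. Section V shows that the factor $\log L$ is necessary on grid networks in heavy traffic, under a symmetry assumption on the policy.

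## II. Monotone policies

There are $N$ links of unit capacity and a finite set of routes, each a nonempty set of links. Documents arrive on route $r$ as a Poisson process of rate $\lambda_r$. Their sizes are independent and exponential with mean 1. The state is the vector $x=(x_r)$ of numbers of transfers. We write
$$X_\ell=\sum_{r\ni\ell}x_r,\qquad |x|=\sum_r x_r,\qquad \rho_\ell=\sum_{r\ni \ell}\lambda_r .$$

A *policy* gives route $r$ a total bandwidth $\phi_r(x)\ge0$, which vanishes when $x_r=0$. The idle capacity $w_\ell=1-\sum_{r\ni\ell}\phi_r$ must be nonnegative on every link. The state is then a Markov process with generator
$$\mathcal GF(x)=\sum_r\lambda_r\,[F(x+e_r)-F(x)]+\sum_r\phi_r(x)\,[F(x-e_r)-F(x)].$$
The min policy is $\phi^{\min}_r=x_r/X_r^*$, where $X^*_r=\max_{\ell\in r}X_\ell$ and $0/0=0$.

Our performance index is the mean link occupancy
$$\bar X(\phi,\lambda)=\inf\ \frac1N\sum_\ell \mathbb E X_\ell .$$
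The infimum is over stationary laws, and equals $+\infty$ if there is none.

For two policies, write $\psi\preceq\phi$ when
$$\psi_r(x')\le\phi_r(x)\quad\text{whenever } x\le x' \text{ and } x_r=x'_r .$$
A policy is **monotone** if $\phi\preceq\phi$. Nothing is assumed about the dependence of $\phi_r$ on $x_r$. The min policy is monotone, and the comparison theorem of [1] rests on the fact that $\phi^{\min}\preceq\phi$ when $\phi$ is max-min fair. We recall the standard coupling; see [1], [7].

**Lemma 1.** *Let $\psi\preceq\phi$ and $\lambda\le\lambda'$. The processes $x(t)$ under $(\phi,\lambda)$ and $x'(t)$ under $(\psi,\lambda')$ can be coupled so that $x(0)\le x'(0)$ implies $x(t)\le x'(t)$ for all $t$. Every stationary law of $x'$ dominates a stationary law of $x$ carried by states accessible from $0$.*

*Proof.* Let every arrival of $x$ also be an arrival of $x'$. Give each route a unit rate Poisson clock with uniform marks in $[0,1]$, and let a departure occur when the mark is below the allocated bandwidth. This preserves the order. If $x(0)=0$ and $x'$ is stationary, the time averages of the law of $x(t)$ are tight, and any limit point is the required law. ∎

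We use two standard facts about the generator. First, in a stationary regime $\mathbb E\,\mathcal GF=0$ for every $F\ge0$ with bounded increments, by truncation. Second, suppose $\mathcal GV\le -F_1+F_2$, where $V,F_1\ge0$, $F_2$ is bounded, and $F_1\to\infty$ as $|x|\to\infty$. Then there is a stationary law with $\mathbb EF_1\le\mathbb EF_2$. This is the Foster–Lyapunov criterion [10].

The lower bounds concern the **$L$-grid**. Its links are the pairs $(i,j)$ with $1\le i,j\le L$, and its routes are the $L$ rows and the $L$ columns. Row $i$ carries $a_i$ transfers and receives bandwidth $f_i$. Column $j$ carries $b_j$ transfers and receives bandwidth $g_j$.

Given $\rho=1-\epsilon\ge 1/2$ and a *traffic mix* $q\in[1/4,3/4]$, let $\lambda^q$ assign rate $\rho q$ to every row and $\rho(1-q)$ to every column. Every link has load $\rho$, and every arrival rate is at least $1/8$. The average of the $X_\ell$ is $|x|/L$, so by Little's law the mean transfer time is $\bar X/\rho$.

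The star with $n$ branches has $n$ inbound links, $n$ outbound links, and a route for each inbound–outbound pair. **The star with two branches is the 2-grid:** its rows are the routes $1\to1$ and $2\to2$, and its columns are $1\to2$ and $2\to1$.

A policy on a grid is *anonymous* if, when only row $i$ and column $j$ are occupied, $f_i$ is a function of $(a_i,b_j)$ that does not depend on $i$ or $j$. This holds for any policy invariant under permutations of the rows and of the columns, and in particular for the min policy.

Unless stated otherwise, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## III. An upper bound for the min policy

**Theorem 1.** *In any network whose routes have at most $L$ links and whose loads satisfy $\rho_\ell\le1-\epsilon$, with $0<\epsilon<1$,*
$$\bar X(\phi^{\min},\lambda)\le\frac{8\log L+11}{\epsilon^2}.$$

Like the ergodicity proof of [1], the argument uses an exponential Lyapunov function. Summing over links instead of routes removes the dependence on the size of the network.

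*Proof.* Put $\gamma=\epsilon/2$, $m=8\log(eL)/\epsilon^2$ and $V=\sum_\ell e^{\gamma X_\ell}$. Since $(1-\epsilon)e^{\epsilon/2}\le1-\epsilon/2$,
$$\mathcal GV\le(1-e^{-\gamma})\sum_\ell e^{\gamma X_\ell}\,(w_\ell-\epsilon/2).$$
If $X_\ell\ge m$, then
$$w_\ell=\sum_{r\ni\ell}x_r\Big(\frac1{X_\ell}-\frac1{X_r^*}\Big)\le\frac1m\sum_{r\ni\ell}\phi^{\min}_r\,(X_r^*-X_\ell).$$
Apply the inequality $s\le\log L+e^s/L$ to $s=\gamma(X^*_r-X_\ell)$. In all states we get
$$e^{\gamma X_\ell}w_\ell\le e^{\gamma m}+\frac1{\gamma m}\Big[e^{\gamma X_\ell}\log L+\frac1L\sum_{r\ni\ell}\phi^{\min}_re^{\gamma X_r^*}\Big].$$
Summed over $\ell$, the last term in the bracket is at most
$$\sum_r\phi_r^{\min}e^{\gamma X_r^*}\le\sum_r\phi_r^{\min}\sum_{\ell\in r}e^{\gamma X_\ell}\le V.$$
As $\log(eL)/(\gamma m)=\epsilon/4$, it follows that
$$\mathcal GV\le(1-e^{-\gamma})(Ne^{\gamma m}-\epsilon V/4).$$
Hence $\mathbb EV/N\le4e^{\gamma m}/\epsilon$. Jensen's inequality gives $\bar X\le m+(2/\epsilon)\log(4/\epsilon)\le m+3/\epsilon^2$. ∎

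## IV. Star-shaped networks

### A. The cost of an uncertain traffic mix

**Theorem 2.** *Consider the star with two branches under the traffic $\lambda^q$, with $0<\epsilon\le1/2$.*

*(i) Let $\phi$ be monotone and $m\ge1/\epsilon$. For all $q\in[1/4,3/4]$ outside a set of Lebesgue measure at most $C\epsilon^2m$, every stationary law satisfies*
$$\mathbb P(|x|\le m)\le Ce^{-c\epsilon m}.$$

*(ii) For every closed interval $I\subset[1/4,3/4]$ of length $\Delta\ge0$,*
$$c\Big(\frac1\epsilon+\frac\Delta{\epsilon^2}\Big)\ \le\ \inf_{\phi\text{ monotone}}\ \sup_{q\in I}\ \bar X(\phi,\lambda^q)\ \le\ C\Big(\frac1\epsilon+\frac\Delta{\epsilon^2}\Big).$$

The policy need not be anonymous, and it may depend on $\epsilon$ and $I$. Thus a monotone policy attains the usual order $1/\epsilon$ only if the traffic mix is known to within $O(\epsilon)$.

**Corollary.** *For the star with $n\ge2$ branches and $0<\epsilon\le1/2$,*
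$$\frac c{\epsilon^2}\ \le\ \inf_{\phi\text{ monotone}}\ \sup_{\lambda}\bar X(\phi,\lambda)\ \le\ \sup_\lambda\bar X(\phi^{\min},\lambda)\ \le\ \frac{17}{\epsilon^2},$$
*where $\lambda$ ranges over the arrival rates with $\max_\ell\rho_\ell\le1-\epsilon$. The lower bound also holds for every policy $\psi$ such that $\psi\preceq\phi$ for some policy $\phi$, monotone or not.*

*Proof.* The upper bound is Theorem 1. For the lower bound, choose $\lfloor n/2\rfloor$ link-disjoint stars with two branches. They cover at least two thirds of the links. Restricted to states in which only one of these blocks is occupied, $\phi$ is a monotone policy for that block. Theorem 2(ii) provides a mix for which the block, alone, has mean occupancy at least $c/\epsilon^2$. Load each block with its own such mix. By Lemma 1, the traffic of the other blocks cannot reduce its occupancy.

If $\psi\preceq\phi$, define $\tilde\phi_r(x')=\min\{\phi_r(x):x\le x',\ x_r=x'_r\}$. This is a monotone policy and $\psi\preceq\tilde\phi$. Lemma 1 gives $\bar X(\psi,\lambda)\ge\bar X(\tilde\phi,\lambda)$. ∎

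The last assertion answers the question of the introduction. Any conservative approximation that is justified by the order $\preceq$, and does not depend on the traffic matrix, has a worst-case occupancy of order at least $\epsilon^{-2}$.

*Remark 1.* Multiple bottlenecks alone do not cause this effect. The linear network of [1] has one long route and a local route on each link. Giving priority to the long route is monotone, and makes every $X_\ell$ an M/M/1 queue.

The rest of this section proves Theorem 2.

### B. Partial reservation

We begin with the upper bound in (ii). For $\Delta>1/4$ it follows from Theorem 1. Otherwise write $I=[q_0,q_0+\Delta]$. Reserve $R_r=q_0-\Delta$ for each row and $R_r=1-q_0-2\Delta$ for each column, and set
$$\phi_r=R_r\mathbf 1\{x_r>0\}+3\Delta\,\phi_r^{\min}.$$
This is a monotone policy. For $q\in I$ we can write $\lambda^q_r=\rho s_r$ with $s_r=R_r+3\Delta\tau_r\ge1/4$, where the $\tau_r\in[1/3,2/3]$ sum to 1 on each link.

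Let $z_r=x_r/\tau_r$ and $z=\max_rz_r$. Then $X_\ell\le z$, so $\phi_r^{\min}\ge\tau_rz_r/z$. Following [1], take an exponential function of the $z_r$:
$$V=\sum_r\frac{e^{\gamma z_r}}{1-e^{-\gamma/\tau_r}},\qquad\gamma=\epsilon/6 .$$
Since $\gamma/\tau_r\le\epsilon/2$,
$$\mathcal GV=\sum_re^{\gamma z_r}\big(\rho s_re^{\gamma/\tau_r}-\phi_r\big)\le-\frac\epsilon8e^{\gamma z}+\sum_rR_r\mathbf 1\{x_r=0\}+2\Delta\sum_re^{\gamma z_r}\Big(1-\frac{z_r}z\Big).$$

Define $m$ by $\gamma m=1+128\Delta/\epsilon$. Distinguishing $z<m$ from $z\ge m$, we see that each of the four terms of the last sum is at most $e^{\gamma m}+e^{\gamma z}/(\gamma m)$. Therefore
$$\mathcal GV\le-\frac\epsilon{16}e^{\gamma z}+\sum_rR_r\mathbf 1\{x_r=0\}+8\Delta e^{\gamma m}.$$
For $\ell\in r$ we have $R_r\mathbf 1\{x_r=0\}\le w_\ell$, and in the stationary regime $\mathbb Ew_\ell=\epsilon$. Thus
$$\mathbb Ee^{\gamma z}\le64+128(\Delta/\epsilon)e^{\gamma m}\le64e^{2\gamma m}.$$
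Jensen's inequality gives $\bar X\le\mathbb Ez\le C(1/\epsilon+\Delta/\epsilon^2)$.

### C. Reduction to the plane

Fix a monotone policy. We treat two settings together; the second will serve in Section V.

* **(A)** $L=2$. Put $a=a_1+a_2$, $b=b_1+b_2$, $f=f_1+f_2$, $g=g_1+g_2$ and $\nu=2$.
* **(B)** $L$ is arbitrary, the policy is anonymous, and a link $(i,j)$ is given. Put $a=a_i$, $b=b_j$, $f=f_i$, $g=g_j$ and $\nu=1$.

In both cases let $w=\nu-f-g\ge0$. In setting (A), $w=w_{11}+w_{22}=w_{12}+w_{21}$, so $w$ bounds the idle capacity of each link.

**Lemma 2.** *There is a function $p:\mathbb N^2\to[0,1]$, nondecreasing in its first variable and nonincreasing in its second, such that in every state*
$$f\le\nu\,p(a,b)+w,\qquad g\le\nu\,(1-p(a,b))+w .$$
*It depends only on the policy. In setting (B) it is the same for all links.*

*Proof.* For any two states $x,x'$,
$$a_i\le a_i'\ \text{ and }\ b_j\ge b'_j\quad\Longrightarrow\quad f_i(x)+g_j(x')\le1.\tag{1}$$
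Indeed, consider the state with $a_i$ transfers on row $i$, $b'_j$ on column $j$, and none elsewhere. By monotonicity it gives at least $f_i(x)$ to the row and at least $g_j(x')$ to the column, and these two routes share a link.

In setting (B), put $p(s,t)=\sup\{f_i(x):a_i\le s,\ b_j\ge t\}$. The supremum may be restricted to states with no other route occupied, so it does not depend on $(i,j)$. Clearly $f\le p(a,b)$, and (1) gives $g\le1-p(a,b)$.

In setting (A), put $p(s,t)=\sup\{\min_if_i(x):a\le s,\ b\ge t\}$. If $a\le a'$ and $b\ge b'$, the hypothesis of (1) holds for some $i$ and some $j$. Hence $\min_if_i\le p(a,b)$ and $\min_jg_j\le1-p(a,b)$ in every state. Finally $|f_1-f_2|=|w_{11}-w_{21}|\le w$, and likewise $|g_1-g_2|\le w$. ∎

We use the coordinates $h=a+b$ and $d=a-b$. Since $g-f=2g-\nu+w=\nu-w-2f$, Lemma 2 yields
$$\mathcal Gh=w-\nu\epsilon,\qquad\big|\mathcal Gd-2\nu\,(q-p(a,b))\big|\le3w+\epsilon.\tag{2}$$

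Let $\kappa\le1/100$ be a positive constant, to be chosen later, and put
$$S=\kappa/\epsilon,\qquad\delta=\epsilon/\kappa^3 .$$
We take $\epsilon$ small enough that $S\ge200$. To describe the region where $p$ is within $\delta$ of $q$, define for real $h$
$$d^+(h)=\min\Big(|h|,\ \inf_{p(a',b')>q+\delta}\big(d'+|h-h'|\big)\Big),$$
$$d^-(h)=\max\Big(-|h|,\ \sup_{p(a',b')<q-\delta}\big(d'-|h-h'|\big)\Big),$$
where $(h',d')$ are the coordinates of $(a',b')\in\mathbb N^2$. Both functions are 1-Lipschitz, and they take values in $[-|h|,|h|]$ because $|d'|\le h'$.

The inequality $d-d'\ge|h-h'|$ is equivalent to $a\ge a'$ and $b\le b'$. Monotonicity of $p$ therefore shows that $d^-\le d^+$ and that, on $\mathbb N^2$,
$$\begin{aligned}
d>d^+(h)&\ \Longrightarrow\ p>q+\delta,\\
d<d^-(h)&\ \Longrightarrow\ p<q-\delta,\\
d^-(h)<d<d^+(h)&\ \Longrightarrow\ |p-q|\le\delta .
\end{aligned}\tag{3}$$

We call $\{d^-(h)\le d\le d^+(h)\}$ the *band*, and $\beta(h)=d^+(h)-d^-(h)$ its width. A point is *near* the band if $d^-(h)-3S\le d\le d^+(h)+3S$, and *far* from it otherwise. An integer $k\ge0$ is *$H$-wide* if $\beta(kS)\ge HS$.

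**Lemma 3.**

*(i) For $H\ge1$ and an integer $n\ge1$, the number $W_q$ of $H$-wide integers in $[0,n)$ satisfies $\int_{1/4}^{3/4} W_q\,dq\le8\delta n^2/H$.*

*(ii) Suppose that the corners $(a_+,b_-)$ and $(a_-,b_+)$ of a rectangle $[a_-,a_+]\times[b_-,b_+]$ are near the band. Then all its points are. Moreover, with $h_\pm=a_\pm+b_\pm$ and $h_-\le h\le h_+$,*
$$\beta(h)\ge2\min(a_+-a_-,\ b_+-b_-,\ h-h_-,\ h_+-h)-6S .$$

*(iii) There is a function $y(a,b)$ with partial derivatives in $[1/(2S),2/S]$ such that $0\le y\le h/S$ on $\mathbb N^2$, $|y-h/S|\le3\kappa$ near the band, and*
$$S^2\,\mathcal Gy\ \ge\ \frac{Sw}2+\frac2\kappa\mathbf 1\{(a,b)\text{ is far}\}-13\kappa.\tag{4}$$

*Proof.* (i) Let $k<n$ and $h=\lfloor kS\rfloor$. There are $h+1\le nS$ points of $\mathbb N^2$ with $a+b=h$. Each satisfies $|p-q|\le\delta$ on a set of mixes of measure at most $2\delta$. If $k$ is $H$-wide, then by (3) at least $\beta(h)/2-1\ge HS/2-2\ge HS/4$ of these points satisfy it. So $k$ is $H$-wide on a set of measure at most $8\delta n/H$. Sum over $k$.

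(ii) The functions $d-d^\pm(h)$ are nondecreasing in $a$ and nonincreasing in $b$, which gives the first claim. On the section of the rectangle at level $h$, the coordinate $d$ covers an interval of length twice the stated minimum. This interval lies in $[d^-(h)-3S,\ d^+(h)+3S]$.

(iii) Let $\tilde d^\pm(h)$ be the average of $d^\pm$ over $[h-S,h+S]$. It is within $S$ of $d^\pm(h)$, and its derivative is bounded by 1 and is $1/S$-Lipschitz. Put
$$\chi(u)=\int_0^u\min\big(1,(s/S-1)^+\big)\,ds,$$
$$D=\chi\big(d-\tilde d^+(h)\big)+\chi\big(\tilde d^-(h)-d\big),\qquad y=\frac{h-\kappa D}{S}.$$
At most one term of $D$ is nonzero, and $D$ is at most the distance from $d$ to $[d^-(h),d^+(h)]$. Also $|\partial_hD|\le|\partial_dD|\le1$. The bounds on $y$ and on its derivatives follow.

The derivative $\partial_dD$ is positive only when $d>d^+(h)$, and negative only when $d<d^-(h)$. It has modulus 1 far from the band. The second derivatives $\partial_a^2D$ and $\partial_b^2D$ are bounded almost everywhere by $5/S$, and the pair $(a,b)$ jumps at rate at most $2\nu\le4$. Taylor's formula, (2) and (3) give
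$$\mathcal GD\le4w+3\epsilon-2\delta\,\mathbf 1\{\text{far}\}+10/S .$$
Since $\mathcal Gh\ge w-2\epsilon$, $S\epsilon=\kappa$ and $\kappa\delta S=1/\kappa$, this implies (4). ∎

### D. From local drift to the stationary law

Lemma 3(i) shows that, for most mixes, few of the low levels are wide. The process could still spend a very long time at those few levels. The next lemma shows that an upward drift at the other levels prevails in the stationary regime. Its test function is modelled on the scale function of a one-dimensional diffusion.

Let $Y\ge0$ be a function of the state. For each transition $x\to x'$, of rate $Q(x,x')$, suppose we are given a number $\xi(x,x')\le Y(x')-Y(x)$. Put
$$\mu(x)=S^2\sum_{x'}Q(x,x')\,\xi(x,x'),\qquad v(x)=S^2\sum_{x'}Q(x,x')\,\xi(x,x')^2 .$$

**Lemma 4.** *For each $K\ge1$ there are $\kappa_0,\eta,c_K,C_K>0$, depending only on $K$, with the following property. Consider a stationary law and a set $\mathcal W\subset\mathbb N$. Assume that $|\xi|\le\kappa_0$ and that*

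*(a) $v\le K$ and $\mu+Kv\ge1/K$ in every state;*

*(b) $\mu\ge-\kappa_0$ whenever $\lfloor Y\rfloor\notin\mathcal W$;*

*(c) $\mathbb E[\mu^+;\ |Y-k|\le K]\ge\mathbb P(\lfloor Y\rfloor=k)/K$ for every $k\in\mathbb N\setminus\mathcal W$.*

*If $n\ge1$ is an integer and $|\mathcal W\cap[0,n)|\le\eta n$, then $\mathbb P(Y\le n/2)\le C_Ke^{-c_Kn}$.*

*Proof.* Set
$$A=6K,\qquad c_1=\frac{e^{-A(K+1)}}{4K(2K+1)},\qquad\kappa_0=\frac{c_1}3,\qquad\alpha=\frac{\kappa_0}K .$$
Let $U$ be a continuous piecewise linear function with slope $A$ on the intervals $[k-1,k+2]$, $k\in\mathcal W\cap[0,n)$, and slope $-\alpha$ elsewhere. The function $F(s)=\int_0^se^{U}$ is increasing, and bounded on $[0,\infty)$.

Over a distance $\kappa_0$, the function $e^U$ changes by a factor less than 3. Taylor's formula applied to $F(Y+\xi)$ therefore gives
$$S^2\,\mathcal GF(Y)\ge e^{U(Y)}(\mu-2\kappa_0)$$
in every state. When $\lfloor Y\rfloor\in\mathcal W\cap[0,n)$, it gives the stronger bound
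$$S^2\,\mathcal GF(Y)\ge e^{U(Y)}(\mu+Kv)\ge e^{U(Y)}\Big(\frac{\mu^+}2+\frac1{2K}\Big).$$
By (a), $\mu\ge-K^2$ everywhere. Together with (b), this shows that $S^2\mathcal GF(Y)\ge e^{U(Y)}(\mu^+/2+\Gamma)$, where
$$\Gamma=\begin{cases}1/(2K)&\text{if }Y<n,\ \lfloor Y\rfloor\in\mathcal W,\\-c_1&\text{if }Y<n,\ \lfloor Y\rfloor\notin\mathcal W,\\-3K^2&\text{if }Y\ge n.\end{cases}$$

Multiply (c) by $e^{U(k)}$ and sum over $k\notin\mathcal W$. Since $U$ is $A$-Lipschitz,
$$\mathbb E[e^{U(Y)}\mu^+]\ge4c_1\,\mathbb E[e^{U(Y)};\ \lfloor Y\rfloor\notin\mathcal W].$$
The identity $\mathbb E\,\mathcal GF(Y)=0$ now yields
$$c_1\,\mathbb E[e^{U(Y)};\ Y<n]\le3K^2\,\mathbb E[e^{U(Y)};\ Y\ge n]\le3K^2e^{U(n)+A}.$$
Take $\eta=\alpha/(12(A+\alpha))$. For $0\le s\le n/2$,
$$U(n)-U(s)\le-\alpha n/2+3(A+\alpha)\eta n=-\alpha n/4,$$
and the result follows. ∎

### E. Proof of the lower bounds

We work in setting (A), with $Y=y(a,b)$ and with $\xi$ equal to the increment of $Y$. By Lemma 3(iii),
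$$|\xi|\le2/S,\qquad 1/4\le v\le16,\qquad\mu\ge-13\kappa .$$
So (a) holds for every $K\ge16$. The main task is to verify (c) with a constant $K$ that does not depend on $\kappa$.

Put $T=S^2$, $J=200$ and $p_0=e^{-8J^2}/36$. Choose an integer $K_0>2$ with $16/(K_0-2)^2\le p_0/2$. Let $\mathcal W$ consist of the nonnegative integers within distance $K_0+1$ of a 1-wide integer.

Fix $k\notin\mathcal W$ and an initial state with $\lfloor Y\rfloor=k$. Let $\mathcal E$ be the set of paths on $[0,T]$ such that
$$\int_0^T\mu^+(x(t))\,dt\le T\qquad\text{and}\qquad\sup_{t\le T}|Y(x(t))-k|\le K_0 .$$
By (4), a path in $\mathcal E$ has $\int_0^Tw\,dt\le3S$, and spends a time at most $\kappa T$ far from the band.

*Step 1: $\mathbb P(\mathcal E^c)\ge p_0$.* Suppose the contrary. Let $x'$ be the process with additional arrivals at rate $J/S$ on row 1, and $x''$ the process with additional arrivals at that rate on column 1. Start both from the given state and use the coupling of Lemma 1, so that $x\le x'$ and $x\le x''$.

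The law of either modified path has a density with respect to the law of $x$. If $\lambda_r\ge1/8$ is the rate being increased, this density has second moment $\exp(T(J/S)^2/\lambda_r)\le e^{8J^2}$. By the Cauchy–Schwarz inequality, each of the three paths lies outside $\mathcal E$ with probability less than $1/6$.

For each process and each link,
$$X_\ell(t)=X_\ell(0)-\epsilon t+\int_0^tw_\ell\,ds+\frac{Jt}S\,\mathbf 1\{\ell\text{ has additional arrivals}\}+M_\ell(t),$$
where $M_\ell$ is a martingale with $\mathbb EM_\ell(T)^2\le3T$. By Doob's inequality, the probability that one of these twelve martingales exceeds $9S$ in modulus is at most $12/27<1/2$.

There is thus an outcome in which all three paths lie in $\mathcal E$ and all the martingales stay within $9S$. Choose $t\in[T/2,T]$ at which all three processes are near the band. At that time, $X'_\ell-X_\ell$ is at most $21S$ on the links of row 2, and at least $JS/2-21S=79S$ on the links of row 1.

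Every coordinate of $x'-x$ is nonnegative. The bound on row 2 therefore gives $b'_j-b_j\le21S$ for $j=1,2$, and the bound on row 1 then gives $a'_1-a_1\ge58S$. Arguing symmetrically for $x''$, we obtain
$$a'-a\ge58S,\qquad b'-b\le42S,\qquad a''-a\le42S,\qquad b''-b\ge58S .$$
Hence $a'-a''\ge16S$ and $b''-b'\ge16S$. Lemma 3(ii) gives $\beta(a'+b')\ge26S$, so the integer nearest to $(a'+b')/S$ is 1-wide. But $(a'+b')/S$ is within $3\kappa$ of $Y(x'(t))$, so this integer is within $K_0+1$ of $k$. This contradicts $k\notin\mathcal W$.

*Step 2: condition (c).* Write
$$Y(x(t))=Y(x(0))+\frac1T\int_0^t\mu\,ds+M(t),$$
where $M$ is a martingale with $\mathbb EM(T)^2\le16$. By Step 1 and Doob's inequality, with probability at least $p_0/2$ the path is outside $\mathcal E$ and $\sup_{t\le T}|M(t)|\le K_0-2$.

On this event, $|Y-k|\le K_0$ for as long as $\int_0^t\mu^+ds\le T$. Since the path is outside $\mathcal E$, the integral must exceed $T$ by time $T$. Consequently
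$$\int_0^T\mu^+\,\mathbf 1\{|Y-k|\le K_0\}\,dt\ge T .$$
Averaging over a stationary initial state gives (c) with $K=\max(16,K_0,2/p_0)$.

*Step 3: conclusion.* Take $\kappa_0$ and $\eta$ from Lemma 4 for this $K$, and set $\kappa=\min(1/100,\kappa_0/13)$. Then (b) holds. When $\epsilon$ is below an absolute constant, we also have $S\ge200$ and $|\xi|\le\kappa_0$. For larger $\epsilon$, part (i) is trivial once $C$ is large enough, because $\epsilon^2m\ge\epsilon$.

Let $n=\lceil2m/S\rceil$. Lemma 3(i) gives $\int|\mathcal W\cap[0,n)|\,dq\le C\delta n^2$. Hence $|\mathcal W\cap[0,n)|\le\eta n$ outside a set of mixes of measure at most $C\delta n\le C\epsilon^2m$. For the remaining mixes, Lemma 4 and the bound $Y\le|x|/S$ give
$$\mathbb P(|x|\le m)\le\mathbb P(Y\le n/2)\le Ce^{-c\epsilon m}.$$
This proves (i).

For the lower bound in (ii), note that each $X_\ell$ dominates an M/M/1 queue of load $\rho$, so $\bar X\ge1/(2\epsilon)$. This suffices when $\Delta/\epsilon$ is below a large absolute constant. Otherwise apply (i) with $m=\Delta/(2C\epsilon^2)$, where $C$ is the constant of (i). Some $q\in I$ is not exceptional, and for it $\mathbb P(|x|\le m)\le1/2$. Hence $\bar X\ge m/4$. Theorem 2 is proved. ∎

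## V. The impact of route length

We turn to the logarithmic growth in $L$ observed numerically in [1].

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $L\ge2$ and $0<\epsilon\le\epsilon_0$, and let $\phi$ be an anonymous monotone policy on the $L$-grid. Then*
$$\bar X(\phi,\lambda^q)\ge\frac{c\log L}{\epsilon^2}$$
*for at least half of the mixes $q\in[1/4,3/4]$, in the sense of Lebesgue measure.*

By Theorem 1, the min policy attains this order in $\epsilon$ and $L$ simultaneously. The idea of the proof is that the band must now accommodate the gap between the longest and the shortest of $L$ queues.

*Proof.* Put $\theta=\kappa=10^{-7}$ and $\Lambda=\log(2L)$. If $\theta\Lambda<24$, then $L$ is bounded by an absolute constant. In that case Lemma 1 lets us keep only two rows and two columns, and Theorem 2(i) with $m=c/\epsilon^2$ gives the result. Assume from now on that $\theta\Lambda\ge24$, and put $H=\theta\Lambda/4$.

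*The level function.* Use the function $y$ of setting (B). Let $a^*=\max_ia_i$ and $b^*=\max_jb_j$, and define
$$Z=\log\sum_{i,j}e^{y(a_i,b_j)},$$
$$Z_1=-\frac1{16}\log\Big(\frac1L\sum_je^{-16y(a^*,b_j)}\Big),\qquad Z_2=-\frac1{16}\log\Big(\frac1L\sum_ie^{-16y(a_i,b^*)}\Big),$$
$$Y=(1-2\theta)Z+\theta(Z_1+Z_2)\ge0 .$$
The three sums define probability weights
$$\omega_{ij}\propto e^{y(a_i,b_j)},\qquad\pi_j\propto e^{-16y(a^*,b_j)},\qquad\pi'_i\propto e^{-16y(a_i,b^*)}.$$
Let $P_1$ be the $\pi$-weight of the columns for which $(a^*,b_j)$ is far from the band. Define $P_2$ similarly from $\pi'$.

Call a state *concentrated* if some row and some column each have $\omega$-weight at least $3/4$. These are necessarily the longest row and the longest column. Call a state *flat* if it is concentrated and $P_1,P_2<1/2$.

*Drift.* In each state choose a longest row and a longest column. Let $\xi$ be the increment of $Y$ computed with this row and this column kept in place of $a^*$ and $b^*$. As $y$ is increasing, $\xi$ is a lower bound for the true increment. Also $|\xi|\le2/S$.

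For a random variable $\zeta$ with $|\zeta|\le1/4$,
$$\mathbb E\zeta+\tfrac14\operatorname{Var}\zeta\ \le\ \log\mathbb Ee^\zeta\ \le\ \mathbb E\zeta+\mathbb E\zeta^2,\qquad(\log\mathbb Ee^\zeta)^2\le2\,\mathbb E\zeta^2.\tag{5}$$
Apply this, transition by transition, to the increments of the $y(a_i,b_j)$ under $\omega$, and to $-16$ times these increments under $\pi$ and $\pi'$. Each $y(a_i,b_j)$ jumps by at most $2/S$, at total rate at most 2. The last inequality in (5) and convexity give $v\le16$.

An arrival on a route of $\omega$-weight $\omega_r$ raises $y$ by at least $1/(2S)$ on the links of that route, and leaves it unchanged elsewhere. The corresponding variance in (5) is at least $\omega_r(1-\omega_r)/(4S^2)$. In a state that is not concentrated, $\sum_r\omega_r(1-\omega_r)\ge1/4$. Using $\lambda_r\ge1/8$ and (4), we obtain
$$\mu\ge\frac{1-2\theta}{512}\,\mathbf 1\{\text{not concentrated}\}+\frac{2\theta}\kappa(P_1+P_2)-13\kappa-256\,\theta .$$
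In particular,
$$\mu\ge-10^{-4}\ \text{ in all states},\qquad\mu\ge10^{-3}\ \text{ in states that are not flat}.\tag{6}$$

In a concentrated state, an arrival on the longest row has $\xi\ge1/(4S)$, so $v\ge1/128$. Condition (a) of Lemma 4 thus holds with $K=1000$. Moreover $\mathbb E\mu\le S^2\,\mathbb E\,\mathcal GY=0$ in any stationary regime, so (6) implies
$$\mathbb P(\text{flat})\ge9/10.\tag{7}$$

*Flat states.* We claim that in a flat state,
$$\lfloor Y\rfloor\ \text{ and all integers in }\ \Big[\min_\ell X_\ell/S+\Lambda,\ Y\Big]\ \text{ are $H$-wide}.\tag{8}$$

The columns for which $y(a^*,b_j)$ exceeds its minimum over $j$ by more than $\Lambda/16$ have $\pi$-weight at most $Le^{-\Lambda}=1/2$. Since $P_1<1/2$, one of the remaining columns, of length $b_-$ say, has $(a^*,b_-)$ near the band. For this column,
$$|Z_1-y(a^*,b_-)|\le\Lambda/16,\qquad b_-\le\min_jb_j+S\Lambda/8 .$$

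The shortest column has $\omega$-weight at most $1/L$, and the longest has weight at least $3/4$. Since $\partial_by\le2/S$,
$$b^*-\min_jb_j\ge\tfrac S2\log(3L/4)\ge3S\Lambda/8 .$$
Thus $b^*-b_-\ge S\Lambda/4$. In the same way we find a row of length $a_-$ with the symmetric properties.

Lemma 3(ii) applies to the rectangle $[a_-,a^*]\times[b_-,b^*]$. Its extreme levels satisfy
$$h_+-h_-\ge S\Lambda/2,\qquad h_-\le\min_\ell X_\ell+S\Lambda/4 .$$
Because $H\ge6$, all integers in $[h_-/S+H,\ h_+/S-H]$ are $H$-wide.

The link shared by the longest row and the longest column has $\omega$-weight at least $1/2$, so $0\le Z-y(a^*,b^*)\le\log2$. On the rectangle, $y$ is within $3\kappa$ of $h/S$. It follows that
$$\Big|Y-\frac{h_+-\theta(h_+-h_-)}S\Big|\le1+\frac{\theta\Lambda}8 .$$
Hence $h_-/S+H\le\lfloor Y\rfloor\le Y\le h_+/S-H$, which proves (8).

*Conclusion.* Let $\mathcal W$ be the set of $H$-wide integers. By (6) and (8), $\mu\ge10^{-3}$ whenever $\lfloor Y\rfloor\notin\mathcal W$. So (b) and (c) hold with $K=1000$. Take $\kappa_0$ and $\eta\le1/10$ from Lemma 4, and put
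$$n=\Big\lfloor\frac{\eta H}{32\,\delta}\Big\rfloor .$$
If $\epsilon_0$ is a small enough absolute constant, then $S\ge200$, $2/S\le\kappa_0$, $n\ge c\Lambda/\epsilon\ge20\Lambda$ and $C_Ke^{-c_Kn}\le1/10$.

By Lemma 3(i), $|\mathcal W\cap[0,n)|\le\eta n$ outside a set of mixes of measure at most $1/4$. Fix any other mix and any stationary law. By Lemma 4 and (7), with probability at least $4/5$ the state is flat and $Y>n/2$.

On this event $\min_\ell X_\ell\ge nS/4$. Otherwise (8) would make every integer in $[0.3n,0.5n]$ $H$-wide, and there are more than $n/10$ such integers. Therefore $\bar X\ge nS/5\ge c\Lambda/\epsilon^2$. ∎

## VI. Conclusions

On star-shaped networks, the $(1-\rho)^{-2}$ behavior found in [1] for the min policy is shared, in the worst case over the traffic, by every monotone policy. It is also shared by every conservative approximation based on the same coupling. With two branches, the cost is proportional to the uncertainty on the traffic mix, and the min policy combined with partial reservation achieves the optimal order. On grids in heavy traffic, anonymous monotone policies must also pay the factor $\log L$.

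The results have three limitations. The constants in the lower bounds are very small, so they identify orders of magnitude only. The bad traffic matrices used for large stars are block diagonal, and we have not shown that typical matrices close to the uniform one are bad as well. Finally, we do not know whether anonymity can be removed from Theorem 3.

It would also be useful to characterize the topologies which, like the linear network, admit a single monotone policy with occupancy of order $(1-\rho)^{-1}$ for all traffic matrices.
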